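# Approximating the Fermat Point: Constant Depth in Fixed Dimension and NC² in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ non-collinear points of $\mathbb Z^d$ with positive integer weights, the *Fermat point* $x^*$ minimizes the weighted sum of distances to them. Junginger, Mantas, Papadopoulou, Suderland and Yap gave certified iterative algorithms that return a point within distance $\varepsilon$ of $x^*$. We determine the parallel complexity of this task, for $\varepsilon=2^{-p}$ with $p$ given in unary.

In every fixed dimension the problem is in uniform $\mathrm{TC}^0$: it is solved by threshold circuits of constant depth and polynomial size, and hence in logarithmic space. When the dimension is part of the input, it is equivalent, under $\mathrm{TC}^0$ reductions, to evaluating arithmetic circuits of polynomial formal degree. It is then in $\mathrm{NC}^2$, and it cannot be solved in logarithmic space unless $\mathrm L=\mathrm{NL}$. An error of any fixed fraction of the diameter can still be achieved in $\mathrm{TC}^0$ in unbounded dimension. All algorithms are deterministic, need no assumption on conditioning, and allow $x^*$ to be an input point.

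**Keywords and phrases** Fermat point, geometric median, certified approximation, parallel algorithms, threshold circuits

## 1 Introduction

Where should a depot be built so that the total cost of reaching its customers is smallest? Let $A=\{a_1,\dots,a_n\}\subset\mathbb R^d$ be a set of *foci* with positive weights $w_i$, and put

$$\varphi(x)=\sum_{i=1}^n w_i\|x-a_i\|.$$

For collinear foci a weighted median minimizes $\varphi$. We assume throughout that $A$ is not collinear. Then $\varphi$ has a unique minimizer $x^*$, the *Fermat point*, which lies in the convex hull of $A$.

In general $x^*$ is not expressible by radicals [2]. Most algorithms approximate the value $\varphi(x^*)$. Junginger et al. [9] ask for more, namely an *$\varepsilon$-approximate Fermat point*: a point $\tilde x$ with $\|\tilde x-x^*\|\le\varepsilon$. Their main result [9, Theorems 8 and 9] is that two subdivision algorithms and a certified Weiszfeld iteration terminate with such a point. The case $x^*\in A$ is tested separately. One of these algorithms eventually converges quadratically, after a phase whose length depends on the foci and is not bounded there.

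We ask how many successive steps the task really needs. In fixed dimension, a constant number of layers of threshold gates suffices, whatever the foci and the accuracy. In unbounded dimension, the task is exactly as hard as a standard problem of parallel algebra.

**Related Work.** The oldest general method is Weiszfeld's iteration [16]. Polynomial bounds for approximating $\varphi(x^*)$ follow from the ellipsoid method [3] and from interior point methods [17]. Cohen et al. [4] reach relative error $\varepsilon$ in randomized time $O(nd\log^3(n/\varepsilon))$. They observe that the objective has at most one badly conditioned direction, and they search along it. We use this observation too. Minsker and Strawn [11] prove a quadratic growth bound that converts an error in value into an error in position, and Lemma 1 is a version of this for integer data. The iteration bounds in [3, 4, 17] grow at least linearly with the number $p$ of requested bits. We know of no published algorithm of polylogarithmic depth, even for $d=2$.

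Roots of a univariate polynomial can be approximated in NC [12]. For constant degree, Jeřábek [8] does this in $\mathrm{TC}^0$ by inverting power series at many starting points in parallel. That is the closest earlier work in method, and we borrow its plan. Neither result applies directly, because eliminating $n$ square roots produces equations of exponential degree (cf. [13]). We must also find starting points in high dimension, and cope with a Hessian whose condition number can be exponentially large.

**Our Contributions.** For non-collinear integer foci and positive integer weights, we prove the following.

- For every fixed $d$, a $2^{-p}$-approximate Fermat point is computable in uniform $\mathrm{TC}^0$. The depth does not depend on $d$ (Theorem 9). Majority reduces to the planar problem, so the class is the right one (Proposition 10).
- For unbounded $d$, the problem reduces to evaluating arithmetic circuits of polynomial formal degree, and so lies in $\mathrm{NC}^2$ (Theorem 9). The converse reduction also holds (Theorem 11).
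- For unbounded $d$ and any fixed $\delta>0$, an error of $\delta\cdot\operatorname{diam}A$ is achievable in $\mathrm{TC}^0$ (Theorem 5).

These are bounds on depth and space. We do not claim a better sequential running time than [4]. Proofs not given in the main text are in the Appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ and $\mathbb C^d$, and $x\cdot y=\sum_jx_jy_j$. To compute a number or vector *to $b$ bits* is to find a dyadic approximation with error at most $2^{-b}$. Precisions and degree bounds are always given in unary.

An *arithmetic circuit* has gates $+$ and $\times$ of fan-in two. Variables and constants have *formal degree* 1. A sum has the larger formal degree of its operands, and a product has the sum of their formal degrees. We study two problems.

**P1. Fermat.** Given $p$, non-collinear foci in $\mathbb Z^d\cap[-2^L,2^L]^d$ and integer weights in $[1,2^L]$, compute a point within $\varepsilon=2^{-p}$ of $x^*$.

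**P2. Eval.** Given an arithmetic circuit whose inputs are dyadic constants, and a unary bound on its formal degree, compute its exact value.

Rational instances of P1 become integral after scaling. We put

$$B=L+p+d+\lceil\log_2n\rceil,\quad W=\sum_iw_i,\quad R=2^{L+1}d,\quad \sigma=(2R)^{-5},\quad \varepsilon_0=\frac{\sigma\varepsilon^2}{8W}.$$

Then $\sigma,\varepsilon_0\ge2^{-O(B)}$. We also write $r_i=\|x^*-a_i\|$ and $r=\min_ir_i$, so that $r\le\operatorname{diam}A\le R$.

**Threshold circuits.** $\mathrm{TC}^0$ denotes the functions computed by DLOGTIME-uniform threshold circuits of constant depth and polynomial size. They are computable in logarithmic space. A *$\mathrm{TC}^0$ reduction* is such a circuit family with oracle gates.

The class contains comparison, sorting, division, and sums and products of polynomially many rationals or univariate polynomials [7]. It also contains square roots to $b$ bits [8]. It is closed under running polynomially many computations in parallel and under composing a constant number of them.

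We run each procedure on many guesses at once and claim correctness only for the right guess. Wrong guesses give arbitrary outputs of the allotted length.

**Selecting from a list.** The procedure $\mathrm{Select}_\zeta$ evaluates $\varphi$ with error at most $\zeta$ at every point of a list, and returns a point of least computed value. For $\zeta\ge2^{-O(B)}$ it is in $\mathrm{TC}^0$.

▶ **Lemma 1.** *The function $\varphi$ is $\sigma$-strongly convex on the ball of radius $R$ around $x^*$. If a list contains a point within $\varepsilon_0$ of $x^*$ and $\zeta\le\sigma\varepsilon^2/8$, then $\mathrm{Select}_\zeta$ returns an $\varepsilon$-approximate Fermat point.*

Our lists always include the foci. This settles the case $r\le\varepsilon_0$, and in particular the case $x^*\in A$.

**Power series.** Two standard tools, Lagrange inversion and finite differences, take the place of iteration. We need them in the following form (see Appendix A).

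▶ **Lemma 2.** *Fix $\theta<1$. Let $T:\mathbb C^m\to\mathbb C^m$ be a polynomial map with rational coefficients whose norm and Lipschitz constant on the closed unit ball are at most $\theta$. Its fixed point in that ball can be computed to $b$ bits as follows.*

1. *If $T$ has degree at most $\Delta$ and is given by its coefficients: by uniform threshold circuits of size polynomial in the input length and $(b+\Delta)^m$, and of constant depth independent of $m$.*
2. *If $T$ is given by an arithmetic circuit with dyadic constants and formal degree at most $\Delta$: by a $\mathrm{TC}^0$ reduction to* Eval.

▶ **Lemma 3.** *Let $k\in\{1,2\}$. Let $f$ be holomorphic with $|f|\le1$ on the polydisc of radius $2^{-b}$ around $0\in\mathbb C^k$, and real at real points. Its Taylor coefficients of degree at most $N$ in each variable can be computed to $b$ bits in $\mathrm{TC}^0$ from approximate values of $f$ at $(N+1)^k$ prescribed real points of the polydisc. The points and the values need $(N+b)^{O(1)}$ bits.*

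## 3 Approximate Fermat points

We first find a point whose distance to $x^*$ is small compared with $r$. The function $\varphi$ is analytic around such a point, and we then obtain $x^*$ from power series.

### 3.1 Finding seeds

We guess the focus nearest to $x^*$, and its distance up to a factor of two. Covering the resulting ball by a grid would take exponentially many points. We show that a constant number of subgradient steps is enough instead: $x^*$ is close to a line through one of the iterates and one of the foci.

**Algorithm 1** $\mathrm{Seeds}(\delta)$, for a rational constant $\delta\in(0,1]$.

Put $\eta=\delta^2/128$ and $\alpha=\eta/100$. Do the following in parallel for each focus $c$ and each power of two $\rho\in[\varepsilon_0,2R]$.

1. Take $c$ as the origin and $\rho$ as the unit of length. Scale the weights so that $\sum_iw_i/(1+\|a_i\|)=1$.
2. Let $\xi_i(x)=(x-a_i)/\|x-a_i\|$, with $\xi_i(a_i)=0$, and let $g(x)=\sum_iw_i\xi_i(x)$.
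3. Put $x_0=0$. For $0\le k<\lceil2/(\alpha\eta)\rceil$, let $x_{k+1}$ be a dyadic point within $\alpha\eta/6$ of $x_k-\alpha g(x_k)$.
4. For each iterate $x_k$, each $i$, and each multiple $\tau\in[-1,1]$ of $\delta/8$, compute a dyadic point $z$ within $\delta/8$ of $x_k+\tau\xi_i(x_k)$. Output the *seed* $(z,\rho)$ in the original coordinates.

▶ **Lemma 4.** *For fixed $\delta$, Algorithm 1 is in $\mathrm{TC}^0$, also for unbounded $d$. If $r>\varepsilon_0$, some seed is* good, *meaning that $\rho/2<r\le\rho$ and $\|z-x^*\|\le\delta r$. (See Appendix B.)*

### 3.2 Certifying one Weiszfeld step

The value of $\varphi$ does not identify a good seed. If $\varphi$ has a long narrow valley, a distant point on its floor can have a smaller value than a point near $x^*$ on its side. One Weiszfeld step repairs this, because it moves a good seed close enough to the floor, however narrow the valley is.

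▶ **Theorem 5.** *Fix $\delta\in(0,1/2]$. For instances of* Fermat *of unbounded dimension, a point within $\max\{\delta r,\varepsilon\}$ of $x^*$ can be computed in $\mathrm{TC}^0$. (See Appendix B.)*

We have $r\le\operatorname{diam}A$ and $\operatorname{diam}A\ge1$. So the choice $\varepsilon\le\delta$ gives an error of at most $\delta\cdot\operatorname{diam}A$.

### 3.3 Refining a seed

Put $\gamma=2^{-15}$ and $\omega=\gamma/32$. Let $(z,\rho)$ be a good seed for $\delta=\gamma/1024$. Take $z$ as the origin and $\rho/4$ as the unit of length. Then

$$\|x^*\|\le\gamma/256,\qquad 1\le\ell_i:=\|a_i\|\le2^{O(B)}.$$

Scale the weights so that the numbers $\pi_i=w_i/\ell_i$ sum to 1. Near the origin, $\nabla\varphi$ has the holomorphic extension

$$G(x)=\sum_i\pi_i\,(x-a_i)\,(1+q_i(x))^{-1/2},\qquad q_i(x)=\frac{x\cdot x-2a_i\cdot x}{\ell_i^2}.\tag{1}$$

The derivative of $G$ can be almost singular, so we solve $G(x)=0$ in two stages. For a real unit vector $v$, let $\Pi=I-vv^T$ and

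$$T_t(x)=tv+\Pi\,(x-G(x)).$$

For real $t$, a real fixed point of $T_t$ minimizes $\varphi$ on the hyperplane $v\cdot x=t$. The first stage computes these fixed points, and the second finds the right $t$. The next three lemmas are proved in Appendix C.

▶ **Lemma 6.** *For at least one of the choices $v=a_j/\ell_j$, the following hold.*

1. *For complex $|t|\le2\omega$, the map $T_t$ has norm at most $11\gamma/12$ and Lipschitz constant at most $5/6$ on the complex ball $\|x\|\le\gamma$.*
2. *Its fixed point $x(t)$ is holomorphic in $t$ and $6$-Lipschitz. The function $f(t)=v\cdot G(x(t))$ satisfies $|f|\le1$ and is real for real $t$.*
3. *The number $t^*=v\cdot x^*$ satisfies $|t^*|\le\omega/2$, $x(t^*)=x^*$ and $f(t^*)=0$.*
4. *There is $\mu\ge2^{-O(B)}$ with $\mu\le f'\le2\mu$ on $[-\omega,\omega]$.*

▶ **Lemma 7.** *For this $v$ and dyadic $|t|\le2\omega$, computing $x(t)$ and $f(t)$ to $b$ bits reduces to one application of either part of Lemma 2, with $m=d$ and $\Delta=O(b+B)$.*

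The slope $\mu$ may be exponentially small. The second stage needs only that the slope is almost constant.

▶ **Lemma 8.** *Let $f$ be as in Lemma 6, and let $2^{-b}\le\mu$. From $b^{O(1)}$-bit approximations of $f$ at $O(b)$ prescribed dyadic points, one can compute in $\mathrm{TC}^0$ a list of dyadic numbers, one of which is within $2^{-b}$ of $t^*$.*

**Algorithm 2** Parallel approximation of the Fermat point.

Let $b$ be a sufficiently large constant multiple of $B$.

1. Run $\mathrm{Seeds}(\gamma/1024)$.
2. In parallel for each seed and each choice $v=a_j/\ell_j$:
   - evaluate $f$ at the points prescribed by Lemma 8, using Lemma 7;
   - compute the list of Lemma 8;
   - for each $\tilde t$ in this list, compute $x(\tilde t)$ to $b$ bits and convert it to the original coordinates.
3. Apply $\mathrm{Select}_\zeta$, with $\zeta=\sigma\varepsilon^2/8$, to these points and the foci.

This gives our main result.

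▶ **Theorem 9.** *Algorithm 2 returns an $\varepsilon$-approximate Fermat point for every instance of* Fermat.

1. *It can be implemented by uniform threshold circuits of size $n^{O(1)}B^{O(d)}$ whose depth is an absolute constant. For each fixed $d$,* Fermat *is therefore in $\mathrm{TC}^0$ and solvable in logarithmic space.*
2. *For unbounded $d$, it can be implemented as a $\mathrm{TC}^0$ reduction to* Eval. *Moreover,* Fermat *is in logspace-uniform $\mathrm{NC}^2$.*

**Proof.** If $r\le\varepsilon_0$, Lemma 1 applies to the nearest focus. Otherwise consider a good seed and the direction $v$ of Lemma 6. Our choice of $b$ ensures that $2^{-b}\le\min\{\mu,\omega\}$ and $7R\,2^{-b}\le\varepsilon_0$. Some $\tilde t$ is within $2^{-b}$ of $t^*$, and the point computed for it is within $7\cdot2^{-b}$ of $x^*$ in the local coordinates. The local unit is $\rho/4\le R$, so Lemma 1 applies again.

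The algorithm has a constant number of stages, each made of polynomially many parallel tasks. All precisions and degrees are $B^{O(1)}$. Everything except Lemma 7 is in $\mathrm{TC}^0$ for unbounded $d$. Implementing Lemma 7 by Lemma 2(1) proves the first claim. Implementing it by Lemma 2(2) gives the reduction to Eval.

For the last claim we use the depth reduction of Valiant et al. [15], in the uniform version of [1]. It states that a logspace-uniform family of arithmetic circuits over a commutative semiring, of polynomial size and formal degree, has an equivalent logspace-uniform family of polynomial size and logarithmic depth, with binary products and unbounded sums. The shapes of our queried circuits depend only on the size parameters, so they form such a family, with the constants as inputs. Each layer at most doubles the numbers of bits before and after the binary point, up to an additive logarithmic term. All numbers thus have polynomial length. Each layer has Boolean circuits of logarithmic depth, which gives $\mathrm{NC}^2$. ◀

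## 4 Lower bounds

Both parts of Theorem 9 are matched by reductions in the other direction.

▶ **Proposition 10.** *Majority reduces, by an $\mathrm{AC}^0$ reduction, to* Fermat *with $d=2$, unit weights and $\varepsilon=1/2$.*

**Proof.** Given an odd number $m\ge3$ of bits, place a focus at $(i,0)$ if bit $i$ is 1, and at $(-i,0)$ otherwise. Add the focus $(0,1)$. Let $a$ be the median focus on the axis. Pair $a$ with $(0,1)$, and pair the foci to its left with those to its right. The point $a$ lies on the segment of every pair, so $x^*=a$. Its first coordinate is at least 1 if most bits are 1, and at most $-1$ otherwise. ◀

In particular, Fermat is not in $\mathrm{AC}^0$ [5].

In high dimension the Fermat point can carry out an arithmetic computation. We use the familiar device of simulating multiplication by a low-order Taylor term (see, e.g., [10]). One perturbation of the weights puts the inputs of a circuit into the linear term of $\varphi$. A second puts the gates into the cubic term. The gate values then appear as Taylor coefficients of $x^*$ with respect to the two perturbations.

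▶ **Theorem 11.** Eval *reduces to* Fermat *in unbounded dimension by a $\mathrm{TC}^0$ reduction with one round of queries. Hence the two problems are equivalent under $\mathrm{TC}^0$ reductions. (See Appendix D.)*

The number of walks of length $k$ between two vertices of a directed graph is the value of a small circuit of formal degree $k$. So Eval is NL-hard. Therefore Fermat in unbounded dimension is neither in logarithmic space nor in uniform $\mathrm{TC}^0$, unless $\mathrm L=\mathrm{NL}$.

**Concluding remarks.** The Fermat point can be located in constant depth if either the dimension or the error relative to the diameter is fixed. If both vary, the problem is equivalent to Eval. Our constants are very large and we have not implemented the algorithms, so the methods of [9] remain the practical choice. We leave open whether error $\operatorname{diam}A/n$ is achievable in $\mathrm{TC}^0$ in unbounded dimension.

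## A Details on the preliminaries

**Proof of Lemma 1.** Fix a line. Three non-collinear integer foci span a triangle of area at least $1/2$ with sides at most $R$. Its width, which is its smallest altitude, is at least $1/R$. Its plane contains a direction orthogonal to the line. Projecting onto that direction shows that some vertex $a_i$ has distance $s\ge1/(2R)$ from the line.

Inside the ball, the second derivative of $w_i\|x-a_i\|$ along the line is $w_is^2/\|x-a_i\|^3\ge\sigma$. All other terms of $\varphi$ are convex. This proves strong convexity.

By convexity along rays, $\|x-x^*\|\ge\varepsilon$ now implies $\varphi(x)-\varphi(x^*)\ge\sigma\varepsilon^2/2$. Since $\varphi$ is $W$-Lipschitz, the selected point exceeds the minimum by at most $W\varepsilon_0+2\zeta\le3\sigma\varepsilon^2/8$. ◀

**Proof of Lemma 2.** For complex $|\tau|<1/\theta$, the map $\tau T$ is a contraction of the unit ball into itself. Its fixed point $X(\tau)=\sum_{k\ge1}c_k\tau^k$ is a locally uniform limit of the iterates, so it is holomorphic. Cauchy's estimate gives $\|c_k\|\le\theta^k$. To approximate $X(1)$ it therefore suffices to compute and add $c_1,\dots,c_N$, for some $N=O(b)$.

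(1) The Lagrange–Good formula [6], with all its parameters equal to $\tau$, states that for every polynomial $F$,

$$S_F(\tau):=\sum_{\alpha\in\mathbb N^m}\tau^{|\alpha|}\,[x^\alpha]\bigl(F\,T_1^{\alpha_1}\cdots T_m^{\alpha_m}\bigr)=\frac{F(X(\tau))}{\det\bigl(I-\tau\,DT(X(\tau))\bigr)}.$$

Here $[x^\alpha]$ extracts a coefficient. At each power of $\tau$ this is a polynomial identity in the coefficients of $T$, so the customary assumption $T_j(0)\neq0$ is not needed. It follows that $X_j=S_{x_j}/S_1$.

Only the at most $(N+1)^m$ terms with $|\alpha|\le N$ matter. The substitution $x_j\mapsto y^{(N\Delta+2)^{j-1}}$ turns each of them into a coefficient of an iterated product of univariate polynomials, of degree below $(N\Delta+2)^m$. Since $S_1(0)=1$, we have $1/S_1\equiv\sum_{k\le N}(1-S_1)^k \pmod{\tau^{N+1}}$. This is a fixed number of rounds of iterated sums and products. It is thus a single $\mathrm{TC}^0$ computation once the input is padded to length $(b+\Delta)^m$.

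(2) For each gate $g$ and each $k\le N$, create a gate $g_k$ for the coefficient of $\tau^k$ in $g(X(\tau))$. Sums act coefficientwise, and products act by convolution. For a constant $g$, put $g_0=g$ and $g_k=0$ for $k>0$. For a variable $x_j$, put $(x_j)_0=0$ and $(x_j)_k=(T_j)_{k-1}$.

The new circuit is acyclic and is constructible in $\mathrm{TC}^0$. By induction on $k$, and then along the circuit, $g_k$ has formal degree at most $\deg g+k\Delta$. So the coordinates of the $c_k$ are values of circuits of formal degree at most $(N+1)\Delta$. ◀

**Proof of Lemma 3.** On the polydisc of radius $2^{-b-1}$, Cauchy's estimate bounds all partial derivatives of order at most $2N+1$ by $M=(2N+1)!\,2^{(b+1)(2N+1)}$. Let $h$ be the largest power of two below $2^{-b-3}/(NM)$, and use the points $h\cdot\{0,\dots,N\}^k$.

For $\alpha\in\{0,\dots,N\}^k$, the forward difference quotient of order $\alpha$ at 0 with step $h$ is a weighted average of $\partial^\alpha f$ over $[0,Nh]^k$. So it is within $2NhM\le2^{-b-2}$ of $\partial^\alpha f(0)$. Errors of at most $2^{-b-2}(h/2)^{2N}$ in the values change it by at most $2^{-b-2}$. Divide by $\alpha!$ and round. ◀

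## B Correctness of the seeds

**Proof of Lemma 4.** There are $O(nB)$ pairs $(c,\rho)$ and a constant number of iterations. Each iteration takes a fixed number of rounds of sums, products, quotients and square roots, to $O(B)$ bits. The test $x_k=a_i$ is exact. So the algorithm is in $\mathrm{TC}^0$.

Let $c$ be the focus nearest to $x^*$, and let $\rho/2<r\le\rho$. In the coordinates of step 1 we have $\|x^*\|\le1$ and $r_i>1/2$. Hence $r_i\le1+\|a_i\|\le2+r_i\le5r_i$, and

$$1\le\sum_iw_i/r_i\le5.\tag{2}$$

For all $x$ we have $\|\xi_i(x)-\xi_i(x^*)\|\le2\|x-x^*\|/r_i$. Since $g(x^*)=0$, this gives $\|g(x)\|\le10\|x-x^*\|$.

We now use the usual distance argument for subgradient steps [14]. Suppose that $\|x_k-x^*\|\le1$ and $g(x_k)\cdot(x_k-x^*)>\eta$. The exact step lowers the squared distance to $x^*$ by at least $2\alpha\eta-100\alpha^2=\alpha\eta$. Rounding raises it by at most $\alpha\eta/2$. This cannot hold at all the iterates, so some iterate $x$ satisfies

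$$\|x-x^*\|\le1,\qquad g(x)\cdot(x-x^*)\le\eta.$$

Write $\xi_i=\xi_i(x)$, and let $s_i$ be the distance from $x^*$ to $x+\mathbb R\xi_i$. This set contains $a_i$, so $s_i^2=r_i^2-(\xi_i\cdot(x^*-a_i))^2$, also when $\xi_i=0$. Therefore

$$\sum_i\frac{w_is_i^2}{2r_i}\le\sum_iw_i\bigl(r_i-\xi_i\cdot(x^*-a_i)\bigr)=\varphi(x^*)-\varphi(x)+g(x)\cdot(x-x^*)\le\eta.$$

By (2), some $s_i$ is at most $\sqrt{2\eta}=\delta/8$. The point of $x+\mathbb R\xi_i$ nearest to $x^*$ is $x+\tau\xi_i$ with $|\tau|\le1$. So step 4 outputs a point within $3\delta/8\le\delta r$ of $x^*$. ◀

**Proof of Theorem 5.** We may take $\delta$ rational. Put $\kappa=\delta/5$ and $\zeta=\sigma\kappa^2\varepsilon_0^2$, and run $\mathrm{Seeds}(\kappa)$. For each seed $z\notin A$, compute within $\zeta/W$ its Weiszfeld image

$$z'=\sum_i\lambda_ia_i,\qquad \lambda_i=\frac{w_i/s_i}{\sum_jw_j/s_j},\qquad s_i=\|z-a_i\|.$$

Apply $\mathrm{Select}_\zeta$ to these points and the foci. All of this is in $\mathrm{TC}^0$. If $r\le\varepsilon_0$, Lemma 1 applies. So assume that $r>\varepsilon_0$, and let $z$ be a good seed.

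Put $u_i=(x^*-a_i)/r_i$, so that $\sum_iw_iu_i=0$. Let $\Lambda=\sum_iw_i/r_i$ and

$$H=\nabla^2\varphi(x^*)=\sum_i\frac{w_i}{r_i}\,(I-u_iu_i^T)\preceq\Lambda I.$$

For $\|h\|\le r/2$ we have

$$\varphi(x^*+h)-\varphi(x^*)=\sum_iw_i\,\frac{\|h\|^2-(u_i\cdot h)^2}{\|r_iu_i+h\|+r_i+u_i\cdot h}.$$

The $i$-th denominator lies in $[r_i,3r_i]$, so

$$\tfrac13\,h^THh\le\varphi(x^*+h)-\varphi(x^*)\le h^THh.\tag{3}$$

Let $\mu\ge\sigma$ be the least eigenvalue of $H$, let $e$ be a unit eigenvector for it, and put $E=I-ee^T$. Then $\sum_i(w_i/r_i)\|Eu_i\|^2=e^THe=\mu$.

Since $\sum_i\lambda_is_iu_i=0$, the vector $h=z'-x^*$ equals $\sum_i\lambda_i(s_i-r_i)u_i$. Here $|s_i-r_i|\le\kappa r$ and $\lambda_i\le3w_i/(r_i\Lambda)$. By convexity,

$$\|h\|\le\kappa r,\qquad\|Eh\|^2\le3\kappa^2r^2\mu/\Lambda.$$

Thus $h^THh\le\mu\|h\|^2+\Lambda\|Eh\|^2\le4\mu\kappa^2r^2$.

By (3), the selected point exceeds the minimum by at most $4\mu\kappa^2r^2+3\zeta\le7\mu\kappa^2r^2$. By (3) and convexity, any point at distance at least $\delta r=5\kappa r$ from $x^*$ exceeds it by at least $\frac{25}3\mu\kappa^2r^2$. So the selected point is within $\delta r$ of $x^*$. ◀

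## C Correctness of the refinement

**Proof of Lemma 6.** For complex $\|x\|\le1/8$ we have $|q_i(x)|\le17/(64\ell_i)$. Also, $|(1+q)^{-1/2}-1|\le|q|$ for $|q|\le1/2$. So (1) is holomorphic on this ball, and

$$\|G(x)-G(0)\|\le\sum_i\pi_i\bigl(\|x\|+\|x-a_i\|\,|q_i(x)|\bigr)\le\tfrac18+\tfrac98\cdot\tfrac{17}{64}<\tfrac12.$$

Cauchy's estimate on complex lines gives $\|DG\|\le8$ for $\|x\|\le1/16$, and then $\|D^2G\|\le256$ for $\|x\|\le1/32$. Hence

$$\|DG(x)-DG(0)\|\le1/128\qquad(\|x\|\le\gamma).\tag{4}$$

Put $u_i=a_i/\ell_i$ and $K=\sum_i\pi_iu_iu_i^T$. Then $DG(0)=I-K$, and $K$ is positive semidefinite with trace 1. In particular, $G$ is 2-Lipschitz on the ball $\|x\|\le\gamma$.

We claim that $\|\Pi K\Pi\|\le2/3$ for some $v=u_j$. This is clear if $\|K\|\le2/3$. Otherwise $\sum_j\pi_j\,u_j^TKu_j=\operatorname{tr}K^2>4/9$. Then some $j$ has $u_j^TKu_j>4/9$, and for this choice $\operatorname{tr}(\Pi K\Pi)<5/9$. Fix such a $v$.

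(1) We have $DT_t(0)=\Pi K$ and $\|\Pi K\|^2=\|\Pi K^2\Pi\|\le2/3$. By (4), the Lipschitz constant is at most $\sqrt{2/3}+1/128<5/6$. Since $G(x^*)=0$,

$$\|T_t(0)\|\le|t|+2\|x^*\|\le\gamma/16+\gamma/128<\gamma/12.$$

The bound $11\gamma/12$ follows.

(2) The fixed point is a uniform limit of iterates, which are holomorphic in $t$ and real for real $t$. We have $\|x(t)-x(t')\|\le|t-t'|+\frac56\|x(t)-x(t')\|$, so $x(t)$ is 6-Lipschitz. Moreover $|f(t)|\le2\|x(t)-x^*\|\le1$.

(3) We have $|t^*|\le\gamma/256\le\omega/2$ and $T_{t^*}(x^*)=x^*$. Hence $x(t^*)=x^*$ and $f(t^*)=0$.

(4) For real $t$, the fixed point equation says that $v\cdot x(t)=t$ and $\nabla\varphi(x(t))=f(t)v$. Put $h=x'(t)$ and $H=\nabla^2\varphi(x(t))$. Differentiating gives $v\cdot h=1$, $v\cdot h'=0$ and $Hh=f'v$. Therefore

$$f'=h^THh,\qquad f''=D^3\varphi[h,h,h]+2\,h'^THh=D^3\varphi[h,h,h].$$

Lengths and weights were scaled by factors between $2^{-O(B)}$ and $2^{O(B)}$, and $\|h\|\ge1$. So Lemma 1 gives $f'\ge2^{-O(B)}$.

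Along the straight line through $x(t)$ with velocity $h$, the distance $s$ to a focus satisfies $s''\ge0$ and $s'''=-3s's''/s$. At $x(t)$ we have $|s'|\le6$ and $s\ge1/2$. Summing over the foci yields $|f''|\le36f'$. Thus $f'$ varies on $[-\omega,\omega]$ by a factor of at most $e^{72\omega}<2$. ◀

**Proof of Lemma 7.** In (1), replace $(1+q)^{-1/2}$ by its Taylor polynomial of degree $k$, whose coefficients are dyadic. Round $\pi_i$, $\ell_i^{-2}$ and $v$ to $k$ bits. The $a_i$ are already dyadic. This turns $T_t$ into a polynomial map $\widetilde T$, given by a circuit of polynomial size and formal degree $O(k)$. Its coefficient list can be computed within the resources of Lemma 2(1), by the substitution used in that proof.

On the ball $\|x\|\le1/8$ we have $|q_i|\le17/64$, and $\ell_i\le2^{O(B)}$. So $\|\widetilde T-T_t\|\le2^{O(B)-k}$ there, once $k$ is a large enough multiple of $B$. Choose $k=O(b+B)$ so that this error is at most $\zeta=2^{-b}\gamma/1000$.

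On the ball $\|x\|\le\gamma$, the map $\widetilde T$ then has norm at most $11\gamma/12+\zeta$. By Cauchy's estimate, its Lipschitz constant is at most $5/6+16\zeta$. So Lemma 2 applies to $\widetilde T(\gamma x)/\gamma$ with $\theta=12/13$. Since $T_t$ is a $5/6$-contraction, the fixed point of $\widetilde T$ is within $6\zeta$ of $x(t)$. Finally $G$ is 2-Lipschitz, so evaluating $v\cdot G$ at a close approximation of this fixed point gives $f(t)$. ◀

**Proof of Lemma 8.** Put $J=[-\omega,\omega]$ and $\zeta=\omega2^{-2b-2}$. The $k$-th Taylor coefficient of $f$ has absolute value at most $(2\omega)^{-k}$. So Lemma 3 yields a rational polynomial $P$ of degree $N=O(b)$ with $|P-f|\le\zeta$ and $|P'-f'|\le\zeta$ on $J$. Then $\mu/2\le P'\le3\mu$ on $J$. Hence $P$ has a zero $t^\circ\in J$ with

$$|t^\circ-t^*|\le2\zeta/\mu\le\omega2^{-b-1}.$$

Put $\Gamma=N^2/\omega$. Markov's inequality states that $\max_J|Q'|\le\Gamma\max_J|Q|$ for every polynomial $Q$ of degree at most $N$. Therefore $|P^{(k+1)}|\le3\mu\Gamma^k$ on $J$. Let $\varrho=1/(100\Gamma)$. For $t_0\in J$ and complex $|s|\le\varrho$, Taylor's formula gives

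$$|P'(t_0+s)-P'(t_0)|\le3\mu\,(e^{1/100}-1)\le P'(t_0)/8.$$

So $S(s)=s-P(t_0+s)/P'(t_0)$ is $\frac18$-Lipschitz on this disc. If $|t_0-t^\circ|\le\varrho/2$, then $S$ fixes $t^\circ-t_0$, and $|S|\le\varrho/2+\frac18\cdot\frac32\varrho<\frac34\varrho$ on the disc.

Let $t_0$ range over a grid in $J$ of spacing $\varrho/2$, which has $O(N^2)$ points. For each $t_0$, apply Lemma 2(1) with $m=1$ to $S(\varrho s)/\varrho$. At least one of these runs yields $t^\circ$ to $b+1$ bits. ◀

## D Proof of Theorem 11

### D.1 A normal form

Let the circuit have $S$ gates and formal degree at most $\Delta$. Rewrite each sum $g'+g''$ as $g'\times1+g''\times1$. By induction, a gate of height $j$ has its formal degree multiplied by at most $j+1$. So all formal degrees are now at most $N=S\Delta$.

Split each gate into its homogeneous parts of degrees $1,\dots,N$, counting constants as having degree 1. Keep two copies of each part, and take left factors from the first copy and right factors from the second.

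We obtain numbers $y_1,\dots,y_d$, with $d\ge2$ polynomially bounded and with degrees $k_g\in\{1,\dots,N\}$. We also obtain a multiset $\mathcal E$ of triples such that

$$y_g=\beta_g+\sum_{(g,i,j)\in\mathcal E}y_iy_j.\tag{5}$$

Here $\beta_g$ is a dyadic constant, which is zero unless $k_g=1$. Each triple has $k_g=k_i+k_j$ and three distinct entries. The value of the circuit is a sum of $N$ of the $y_g$.

Put $C(x)=\sum_{(g,i,j)\in\mathcal E}x_gx_ix_j$. Let $\psi(t)$ be the formal solution of $\psi=t\beta+\nabla C(\psi)$ with $\psi(0)=0$. We claim that

$$[t^{k_g}]\,\psi_g=y_g.\tag{6}$$

Indeed, $\partial_gC$ consists of the products in (5) and of products that contain a variable $x_{g'}$ with $k_{g'}>k_g$. Iterating the equation from 0 therefore shows that each $\psi_g$ is divisible by $t^{k_g}$. Products of the second kind then contribute nothing at $t^{k_g}$. So the coefficients in (6) satisfy the recursion (5).

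### D.2 The foci

For a unit vector $u$, put $Q_u=\|x\|^2-(u\cdot x)^2$. For $\lambda>0$,

$$\|x-\lambda u\|=\lambda-u\cdot x+\frac{Q_u}{2\lambda}+\frac{(u\cdot x)\,Q_u}{2\lambda^2}+O(\|x\|^4).\tag{7}$$

We build three linear combinations of distances, and omit additive constants in their expansions. The first is

$$\varphi_1=\sum_g\beta_g\|x-e_g\|=-\beta\cdot x+O(\|x\|^2).$$

Next, (7) gives

$$E_u:=\|x-u\|-4\|x-2u\|+3\|x-3u\|=\tfrac16(u\cdot x)\,Q_u+O(\|x\|^4).$$

For a triple $(g,i,j)$ and $\chi\in\{\pm1\}^3$, let $u_\chi=(\chi_1e_g+2\chi_2e_i+2\chi_3e_j)/3$. These are unit vectors, and

$$\sum_\chi\chi_1\chi_2\chi_3\,(u_\chi\cdot x)=0,\qquad\sum_\chi\chi_1\chi_2\chi_3\,(u_\chi\cdot x)^3=\tfrac{64}9\,x_gx_ix_j.$$

Therefore

$$\varphi_2=\tfrac{27}{32}\sum_{\mathcal E}\sum_\chi\chi_1\chi_2\chi_3\,E_{u_\chi}=-C(x)+O(\|x\|^4).$$

Finally, we give positive weights to all these foci. The matrix $3\sum_{\mathcal E}\sum_\chi u_\chi u_\chi^T$ is diagonal. Its entries $m_g\ge0$ sum to $24|\mathcal E|$. Put $M=24|\mathcal E|+2$. Give each occurrence of a focus $\lambda u_\chi$, for $\lambda\in\{1,2,3\}$, the weight $\lambda$. Give each of $\pm e_g$ the weight $(M-m_g)/2\ge1$.

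The resulting sum of distances is even. By (7), its quadratic term is $\frac12(d-1)M\|x\|^2$. Dividing by $(d-1)M$ gives

$$\varphi_0=\tfrac12\|x\|^2+O(\|x\|^4).$$

### D.3 Reading off the value

Let $\Omega\ge1$ bound the total absolute weight in each of $\varphi_0,\varphi_1,\varphi_2$. All foci have norm at least 1. As in Appendix C, each $\nabla\varphi_j$ extends holomorphically to $\|x\|\le1/8$, with norm at most $2\Omega$. The map $x-\nabla\varphi_0(x)$ and its derivative vanish at 0. So Cauchy's estimates give an absolute constant $c\in(0,1)$ such that

$$x\longmapsto x-\nabla\varphi_0(x)-t\,\nabla\varphi_1(x)-s\,\nabla\varphi_2(x)$$

is a $\frac12$-contraction of the ball $\|x\|\le c/\Omega$ into itself, whenever $|t|,|s|\le c^2/\Omega^2$. Its fixed point $X(t,s)$ is holomorphic and has norm at most 1.

If $t$ and $s$ are also real with $|t|,|s|\le1/(4dM\Omega)$, then all weights of $\varphi_0+t\varphi_1+s\varphi_2$ are positive. Its foci are not collinear, since they include $\pm e_1$ and $\pm e_2$. Hence $X(t,s)$ is its Fermat point.

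As a formal power series, $X$ satisfies

$$X=t\beta+s\,\nabla C(X)+O(X^3)+t\,O(X)+s\,O(X^3),$$

where $O(X^j)$ denotes terms of degree at least $j$ in $X$. Call $i-j$ the *excess* of the monomial $t^is^j$. Iteration from 0 shows that every monomial of $X$ has excess at least 1. The last three terms then have excess at least 2.

So the part $X^\circ$ of excess 1 satisfies $X^\circ=t\beta+s\nabla C(X^\circ)$. Since $\nabla C$ is homogeneous of degree two, $sX^\circ=\psi(st)$. With (6) we get

$$y_g=[t^{k_g}s^{k_g-1}]\,X_g(t,s).$$

The polydisc on which both bounds for $t,s$ hold has radius at least $2^{-b}$, with $b$ polynomial in the input length. By Lemma 3, each $y_g$ is obtained to any polynomial number of bits from polynomially many values $X(t,s)$ at real dyadic points, each needed to polynomially many bits.

Each such value is one Fermat query, after we merge equal foci, multiply the coordinates by 3 and clear the denominators of the weights. The queries do not depend on one another. They are built from the circuit by local rewiring, counting and rational arithmetic, all in $\mathrm{TC}^0$.

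If the constants of the circuit are multiples of $2^{-\ell}$, every $y_g$ is a multiple of $2^{-\ell N}$. Rounding an approximation to $\ell N+2$ bits therefore recovers $y_g$ exactly, and one iterated addition gives the value of the circuit. Together with Theorem 9(2), this proves the equivalence. ◀
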